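# Short proofs of near-optimality for clock- and self-triggered optimistic planning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Buşoniu, Postoyan and Daafouz proposed two networked control strategies, COP and STOP, that apply an initial part of a sequence found by optimistic planning and then plan again. We give short, self-contained proofs of their guarantees, in the original setting of a known deterministic model, finitely many actions, and discounted rewards in [0, 1]. The proofs use one observation: an expanded node is at least as promising as every sequence left unexpanded. For COP, this gives the guarantee under any tie-breaking. For STOP, a pigeonhole argument gives it with constants independent of the fraction of actions sent, when ties follow a fixed order. A separate doubling argument gives the same STOP rates under any tie-breaking, with a constant that may depend on that fraction.**

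## I. Introduction

A controller that shares a network with other tasks can save transmissions by sending several inputs in one packet. The strategies of [1] compute these inputs with the optimistic planning (OP) algorithm of Hren and Munos [2]. Clock-triggered OP (COP) fixes the planning depth, and self-triggered OP (STOP) fixes the computation budget. The main result, Theorems 3 and 4 of [1], is that the closed loop keeps the near-optimality guarantee of the *first* call to OP, even if every plan is abandoned early.

The guarantees for one call come from [2]. The closed-loop results are stated in [1] without proof, and the closest earlier work is the journal version [3].¹ Its argument replays the search. Under a predictable rule for ties, a new call expands the surviving part of the old tree in the same order as before, so the new tree contains that part and the lower bound cannot decrease. Granzotto et al. [4] show that a variant of OP solves a finite-horizon problem exactly, and bound its closed-loop cost under stabilizability and detectability assumptions.

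In this paper, the replay is removed. We use only the basic invariant of best-first search [5], stated as Lemma 2. It yields the guarantees for one call, which we prove rather than cite. It then settles COP by comparing two sequences, and STOP by comparing the sizes of two sets. The idea of following a nondecreasing lower bound is not ours: it is used in [3], and is familiar from rolling-horizon control [6] and rollout [7].

Since [1] does not specify how ties are broken, we cover both possibilities. COP needs no rule. If ties follow a fixed order in which sequences precede their extensions, STOP satisfies a bound independent of the fraction sent (Theorem 5). If ties are arbitrary, the lower bound can decrease, so the replay argument is unavailable. The rates still hold for each fixed fraction, by a doubling argument that never compares two trees (Theorem 6). To our knowledge that argument is new. Neither STOP proof uses the other.

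Section II recalls the problem and analyzes one call. Section III proves the closed-loop results, Section IV examines their sharpness, and Section V concludes.

¹ The account of [3] is from memory and has not been checked against its text. No proof below relies on a cited result.

## II. Background

### A. Optimal control problem

The plant is $x_{k+1}=f(x_k,u_k)$, with a known map $f$, rewards $\rho(x_k,u_k)$, and discount factor $\gamma$.

*Assumption 1:* The number $M\ge2$ of actions is finite, all rewards lie in $[0,1]$, and $0<\gamma<1$.

This assumption holds throughout. In the excluded cases $M=1$ and $\gamma=0$, OP picks an optimal first action and no other choice matters.

Fix the initial state $x_0$ and let $\tau_j=\gamma^j/(1-\gamma)$, with $\tau_\infty=0$. For a finite or infinite action sequence $u$ of length $|u|$, applied from $x_0$, define

$$\ell(u)=\sum_{k<|u|}\gamma^k\rho(x_k,u_k),\qquad b(u)=\ell(u)+\tau_{|u|}.$$

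Let $v(u)$ be the supremum of $\ell$ over the infinite extensions of $u$, and let $V^*=v(\emptyset)$. Every sequence counts as an extension of itself. The bounds on the rewards imply that, whenever $w$ extends $u$,

$$\ell(u)\le\ell(w)\le v(w)\le v(u)\le b(u),\qquad b(w)\le b(u).\tag{1}$$

The *loss* of $u$ is $V^*-v(u)$, and $u$ is *$\varepsilon$-optimal* if its loss is at most $\varepsilon$.

### B. Optimistic planning

OP grows a tree of action sequences, starting from the root alone. Each iteration *expands* a leaf with the largest $b$, by adding its $M$ children. The search ends after a budget of $n$ expansions, or at the first expansion at a target depth $d$. In both modes, $n$ denotes the number of expansions and $d$ the largest depth expanded. OP then selects a leaf $y$ with the largest $\ell$ and outputs its first $d$ actions.

Suppose that a sequence $p$ has already been applied and has led to state $x$. With a subscript marking quantities computed from $x$, we have $\ell(pu)=\ell(p)+\gamma^{|p|}\ell_x(u)$, and likewise for $b$. A call at $x$ is therefore a run of OP rooted at the node $p$ of the tree of $x_0$. We label the nodes of every call by their full sequences from $x_0$.

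Ties are arbitrary unless stated otherwise. They are called *ordered* if all calls resolve ties in $b$ by one total order on finite sequences, in which each sequence precedes its proper extensions. Dictionary order is an example, as is shortest-first followed by dictionary order. In this case, write $z\succ w$ if $b(z)>b(w)$, or if $b(z)=b(w)$ and $z$ precedes $w$. OP then expands the $\succ$-greatest leaf, and by (1) each sequence is $\succ$ its finite proper extensions.

### C. Theoretical guarantees

The next lemma contains everything we need to know about the search.

*Lemma 2:* Consider a call rooted at $p$, with set of expanded nodes $E$ and selected leaf $y$.

(a) Every node $u$ of the final tree satisfies $\ell(u)\le\ell(y)$.

(b) If $z\in E$, and $w\notin E$ is a finite or infinite extension of $p$, then $b(z)\ge b(w)$. If ties are ordered and $w$ is finite, then $z\succ w$. □

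*Proof:* (a) Some leaf extends $u$. (b) When $z$ was chosen, some prefix $q$ of $w$ was a leaf, so $b(z)\ge b(q)\ge b(w)$. With ordered ties, $z\succeq q\succeq w$ and $z\ne w$. ∎

Taking the supremum over infinite $w$ gives $b(z)\ge v(p)$, and hence

$$\ell(y)\ge\ell(z)\ge v(p)-\tau_{|z|}\qquad\text{for all }z\in E.\tag{2}$$

To measure the difficulty of planning from $x$, let $\mathcal T^*_j(x)$ be the set of sequences of length $j$ that are $\tau_j$-optimal from $x$. The *branching factor* $\kappa=\kappa(x)\ge1$ comes with a constant $C=C(x)\ge1$ such that

$$|\mathcal T^*_j(x)|\le C\kappa^j\qquad\text{for all }j\ge0.\tag{3}$$

Our results hold for every such pair.² When $\kappa>1$, we write $\beta=\log(1/\gamma)/\log\kappa$.

The following is Theorem 2 of [1], due essentially to [2].

*Theorem 3:* For a call at any state $x$, with any tie-breaking:

(i) The selected leaf has length $d$ or $d+1$, and $\ell_x(y)\ge V^*(x)-\tau_d$. Thus the output has length $d$ and is $\tau_d$-optimal.

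(ii) If $\kappa>1$, then $n=O(\kappa^d)$, $d\ge\log n/\log\kappa-O(1)$, and $\tau_d=O(n^{-\beta})$. If $\kappa=1$, then $n\le C(d+1)$, so $d\ge n/C-1$ and $\tau_d=O(\gamma^{n/C})$. □

*Proof:* Take $x_0=x$, and let $z\in E$ have length $d$. Lemma 2 gives $b(y)\le b(z)$ and $\ell(y)\ge\ell(z)$. Subtracting, $\tau_{|y|}\le\tau_d$, so $|y|\ge d$. Also $|y|\le d+1$, since the parent of $y$ is expanded. The rest of (i) is (2).

By (2), each expanded node of length $j$ lies in $\mathcal T_j^*(x)$. Hence $n\le C\sum_{j\le d}\kappa^j$, which gives (ii). ∎

² This is the meaning of "asymptotic branching factor" that the rates in [1], [2] require. If $\kappa$ is defined only as $\limsup|\mathcal T_j^*|^{1/j}$, then (3) holds for every larger number, but the rates can fail for $\kappa$ itself. For instance, give reward 1 while the sequence has the form $\mathsf{A\cdots AB\cdots B}$, and 0 forever after. Then $|\mathcal T_j^*|=j+1$, yet shortest-first ties need order $d^2$ expansions to reach depth $d$.

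## III. OP for networked control systems

### A. Setting and algorithms

At each transmission instant, the controller calls OP at the measured state and sends a prefix of the output. The next call occurs once the plant has applied this prefix.

- **COP** uses a target depth $d$ and sends $d'$ actions, where $1\le d'\le d$.
- **STOP** uses a budget $n\ge2$ and sends $\lceil\alpha d(x)\rceil$ actions, where $\alpha\in(0,1]$ and $d(x)\ge1$ is the depth reached from $x$.

For call $i=0,1,\dots$, let $p_i$ be the sequence applied before it, $k_i=|p_i|$, $E_i$ its expanded set, and $y_i$ its selected leaf. Then $p_0=\emptyset$, $k_{i+1}>k_i$, and $y_i$ extends $p_{i+1}$. A strategy is $\varepsilon$-optimal if the infinite sequence $u_\infty$ it applies is $\varepsilon$-optimal. By (1),

$$v(p_{i+1})\ge\ell(y_i),\qquad \ell(u_\infty)\ge\ell(p_i)\ge v(p_i)-\tau_{k_i}.\tag{4}$$

### B. Analysis

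We now prove Theorems 3 and 4 of [1] together.

*Theorem 4:* For every $d'$ and any tie-breaking, COP is $\frac{\gamma^d}{1-\gamma}$-optimal. A call at $x$ uses $O(\kappa(x)^d)$ expansions if $\kappa(x)>1$, and $O(d)$ expansions if $\kappa(x)=1$. □

*Theorem 5:* With ordered ties, STOP is $\frac{\gamma^{d(x_0)}}{1-\gamma}$-optimal for every $\alpha$. Its loss is therefore

- $O\big(n^{-\frac{\log1/\gamma}{\log\kappa(x_0)}}\big)$ if $\kappa(x_0)>1$,
- $O\big(\gamma^{n/C(x_0)}\big)$ if $\kappa(x_0)=1$,

with constants independent of $\alpha$. With any tie-breaking, a call at $x$ finds a sequence of length $\Omega(\log n/\log\kappa(x))$ if $\kappa(x)>1$, and $\Omega(n)$ if $\kappa(x)=1$. □

*Proof of Theorems 4 and 5:* The claims about computation and length are Theorem 3(ii). For the loss, it suffices to show that

$$\ell(y_{i+1})\ge\ell(y_i)\qquad\text{for all }i.\tag{5}$$

Indeed, (4) then gives $\ell(u_\infty)\ge\ell(y_0)-\tau_{k_{i+1}}$. Letting $i\to\infty$ yields $\ell(u_\infty)\ge\ell(y_0)$, and Theorem 3 finishes the proof.

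If $y_i$ is a node of the final tree of call $i+1$, then (5) is Lemma 2(a). Otherwise, $y_i$ properly extends $p_{i+1}$, and neither $y_i$ nor its parent $q$ belongs to $E_{i+1}$.

*COP.* Call $i+1$ expands a node $z$ with $|z|=k_{i+1}+d\ge k_i+d+1\ge|y_i|$. By Lemma 2,

$$\ell(y_{i+1})\ge b(z)-\tau_{|z|}\ge b(y_i)-\tau_{|y_i|}=\ell(y_i).$$

*STOP.* By Lemma 2(b), every $z\in E_{i+1}$ satisfies $z\succ q$. Since $q\in E_i$, the same lemma for call $i$ forces $z\in E_i$. Then $E_i$ contains the $n+1$ nodes of $E_{i+1}\cup\{q\}$, which is impossible. ∎

Thus both strategies collect at least the return certified by their first call, however early they replan.

The order on ties was used only in the last step for STOP. Without it, one call can undo the progress of the previous one. The next proof shows that the loss bound at most doubles at each call, and that only a few calls matter.

*Theorem 6:* Let ties be arbitrary, and let $\kappa$, $C$, $\beta$ refer to $x_0$.

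- If $\kappa>1$, then for each fixed $\alpha$ the loss of STOP is $O(n^{-\beta})$ as $n\to\infty$, with a constant that may depend on $\alpha$.
- If $\kappa=1$, the loss is $O(\gamma^{cn})$, where $c>0$ and the implied constant are independent of $\alpha$. □

*Proof:* Fix an integer $L$ with $2\gamma^L\le1$, and let³

$$F=\{u\text{ finite}: V^*-\ell(u)\le2\tau_{|u|}\}.$$

If $u\in F$ has length $j\ge L$, its prefix of length $j-L$ has loss at most $2\tau_j\le\tau_{j-L}$, and so lies in $\mathcal T^*_{j-L}(x_0)$. Hence $F$ has at most $M^LC\kappa^j$ members of length $j$, a bound that is trivial for $j<L$.

Let $D\ge0$ be the largest integer with $M^LC\sum_{j<D}\kappa^j<n$. Then $F$ has fewer than $n$ members shorter than $D$. By maximality, $\tau_D=O(n^{-\beta})$ if $\kappa>1$, and $D\ge n/(M^LC)-1$ if $\kappa=1$.

We claim that $p_i$ has loss at most $\varepsilon_i=2^i\tau_D$. This is clear for $i=0$. If it holds for $i$, then (2) gives

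$$V^*-\ell(z)\le\varepsilon_i+\tau_{|z|}\qquad\text{for all }z\in E_i.$$

Any $z\in E_i$ with $\tau_{|z|}>\varepsilon_i$ thus belongs to $F$ and is shorter than $D$. Since $|E_i|=n$, some $z\in E_i$ has $\tau_{|z|}\le\varepsilon_i$. For this node, $v(p_{i+1})\ge\ell(y_i)\ge\ell(z)\ge V^*-2\varepsilon_i$, which proves the claim. By (4),

$$V^*-\ell(u_\infty)\le2^i\tau_D+\tau_{k_i}\qquad\text{for every }i.\tag{6}$$

If $\kappa=1$, take $i=\lfloor D/(L+1)\rfloor$. Then $2^i\tau_D\le\tau_{D-iL}\le\tau_i$ and $k_i\ge i$. The loss is at most $2\tau_i=O(\gamma^{cn})$, with $1/c=(L+1)M^LC$.

If $\kappa>1$, note that every call satisfies $n\le\sum_{j\le d(x)}M^j<M^{d(x)+1}$, so $k_i\ge i\alpha(\log_Mn-1)$. Fix an integer $i>\log M/(\alpha\log\kappa)$. For large $n$ we have $k_i\ge\log n/\log\kappa$, and both terms in (6) are $O(n^{-\beta})$. ∎

Together with the length bounds of Theorem 5, this proves Theorem 4 of [1] with no restriction on ties.

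Finally, (2) also gives the comparison of shorter and longer subsequences in Theorem 5 of [1].

*Theorem 7:* Let $p'$ and $p''$ be prefixes of an output of OP at $x_0$, with lengths $d'<d''$. Let $w'$ and $w''$ be the outputs of calls made after $p'$ and $p''$, and let $d_1=|w'|$. With any tie-breaking,

$$v(p'w')\ge v(p''w'')-\frac{\gamma^{d'+d_1}}{1-\gamma}.$$

Equality can occur when the three calls share a budget, and also when they share a target depth. □

*Proof:* Apply (2) to a deepest node expanded by the call at $p'$. This gives $v(p'w')\ge v(p')-\tau_{d'+d_1}$. Since $p''w''$ extends $p'$, we have $v(p')\ge v(p''w'')$. Example 1 attains equality. ∎

³ Counting nodes by $\ell$ instead of $v$, with an enlarged tolerance, also appears in [8, Proposition 2].

## IV. Sharpness of the results

In both examples there are two actions. The examples play no part in the proofs of Theorems 3–6.

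*Example 1: Equality in Theorem 7.* Let the state record the actions applied so far, and let the rewards be:

| Sequence begins with | Successive rewards |
|---|---|
| $\mathsf B$ | $1,0,0,0,\dots$ |
| $\mathsf{AA}$ | $1,1-\gamma,1,0,0,\dots$ |
| $\mathsf{AB}$ | $1,1,0,1,1,\dots$ |

Break all ties in dictionary order, and use either target depth 2 or budget 4. The first call expands $\emptyset,\mathsf A,\mathsf{AB}$, and in budget mode also $\mathsf B$. It outputs $\mathsf{AB}$, so we take $p'=\mathsf A$ and $p''=\mathsf{AB}$.

The call at $p'$ expands $\mathsf A,\mathsf{AB},\mathsf{AA},\mathsf{AAA}$. All its leaves have $\ell=1+\gamma$, so it selects $\mathsf{AAAA}$. Hence $d_1=2$ and $v(p'w')=1+\gamma$. Every extension of $p''$ has value $1+\gamma+\tau_3$, and the difference is exactly $\tau_{d'+d_1}$. □

*Example 2: With arbitrary ties, the constant cannot depend only on $\gamma,M,C,\kappa$.* Let $\gamma=0.9$ and $\kappa=2^{1/3}$. For large $h$, set $n=2^h$ and $\delta=\gamma^{3h+1}/2$. Take $\alpha=1/n$, so that each call sends one action.

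The states form a tree with a path $s_0=x_0,s_1,\dots,s_{2h}$ and, for $0\le j<h$, two side branches:

- $P_j$ leaves $s_{2j+1}$ as a path to depth $2h$, then becomes a complete binary tree down to depth $3h$. One of its leaves continues as an infinite path.
- $Q_j$ leaves $s_{2j+2}$ as a path to depth $3h+1$.

These transitions earn 1, except that $s_{2j}\to s_{2j+1}$ earns $1-\delta\gamma^{-2j}$ for $1\le j<h$. Any other action exits the tree and earns 0 from that step on. We have $V^*=\tau_0$, and all nodes of *stage $j$*, meaning $s_{2j+1},s_{2j+2},P_j,Q_j$, have $b=\tau_0-j\delta$.

We first check (3). A sequence that exits at step $e$ has loss at least $\tau_e$ and length greater than $e$, so it lies in no $\mathcal T_m^*$. Stage $j$ meets $\mathcal T^*_m$ only if $j\delta\le\tau_m$, which allows $1+O(\gamma^{m-3h})$ stages. Therefore $|\mathcal T^*_m|$ is $O(m+1)$ for $m<2h$, and $O(1)$ for $m>3h$. In between it is

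$$O(\gamma^{m-3h}2^{m-2h})=O\big(\kappa^{3h}(2\gamma)^{m-3h}\big)=O(\kappa^m),$$

because $2\gamma\ge\kappa$. So (3) holds with $C$ independent of $h$.

The first call moves the plant to $s_1$. At $s_{2j+1}$, ties allow OP to expand $s_{2j+2}$ and $Q_j$ down to depth $3h$, and to spend the remaining budget in $P_j$ at depths below $3h$. The best leaf is then the end of $Q_j$, and the plant moves to $s_{2j+2}$.

At $s_{2j+2}$, with $j+1<h$, OP first exhausts $Q_j$ in at most $3h$ expansions. Exiting $Q_j$ lowers $b$ by at least $2\delta$, whereas entering stage $j+1$ lowers it by $\delta$. Ties therefore allow OP to spend the remaining budget along the infinite path of $P_{j+1}$. This produces a leaf with $\ell>\tau_0-(j+2)\delta$, which beats every leaf along $Q_j$. The plant moves to $s_{2j+3}$.

The closed loop thus reaches stage $h-1$. Since $n^{-\beta}=\gamma^{3h}$, its loss is at least

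$$(h-1)\delta=0.45\,(\log_2n-1)\,n^{-\beta}.$$

Over problems sharing the pair $(C,\kappa)$, one therefore cannot have both the arbitrary ties of Theorem 6 and the $\alpha$-independent constant of Theorem 5. □

## V. Conclusions

For deterministic systems with finitely many actions and bounded discounted rewards, the guarantees of COP and STOP follow from one invariant of best-first search. COP needs no rule for ties. STOP keeps the bound of its first call when ties are ordered, and keeps its rates for each fixed $\alpha$ when they are arbitrary. The constant obtained from (6) for $\kappa>1$ grows exponentially in $1/\alpha$, and we have not determined its best possible growth.

## References

[1] L. Buşoniu, R. Postoyan, and J. Daafouz, "Near-optimal strategies for nonlinear networked control systems using optimistic planning," in *American Control Conference*, 2013.

[2] J.-F. Hren and R. Munos, "Optimistic planning of deterministic systems," in *8th European Workshop on Reinforcement Learning*, 2008, pp. 151–164.

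[3] L. Buşoniu, R. Postoyan, and J. Daafouz, "Near-optimal strategies for nonlinear and uncertain networked control systems," *IEEE Transactions on Automatic Control*, vol. 61, no. 8, 2016.

[4] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Optimistic planning for the near-optimal control of nonlinear switched discrete-time systems with stability guarantees," in *IEEE Conference on Decision and Control*, 2019. arXiv:1908.01404.

[5] P. E. Hart, N. J. Nilsson, and B. Raphael, "A formal basis for the heuristic determination of minimum cost paths," *IEEE Transactions on Systems Science and Cybernetics*, vol. 4, no. 2, pp. 100–107, 1968.

[6] O. Hernández-Lerma and J. B. Lasserre, "Error bounds for rolling horizon policies in discrete-time Markov control processes," *IEEE Transactions on Automatic Control*, vol. 35, no. 10, pp. 1118–1124, 1990.

[7] D. P. Bertsekas, J. N. Tsitsiklis, and C. Wu, "Rollout algorithms for combinatorial optimization," *Journal of Heuristics*, vol. 3, pp. 245–262, 1997.

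[8] P. L. Bartlett, V. Gabillon, J. Healey, and M. Valko, "Scale-free adaptive planning for deterministic dynamics & discounted rewards," in *International Conference on Machine Learning*, 2019. arXiv:2604.18312.
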